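# The cost of forgetting in Schur-type subspace updating

Claude

*Autonomous unpublished manuscript*

Van der Veen's Schur method tracks the column space of a minimal-rank 2-norm approximant of a data matrix $H$ by means of a triangular factor that depends only on $HH^H$. We determine how many basis vectors one new column can force such a scheme to replace. For complex data with $m$ rows, and $d$ singular values above the tolerance before and after the update, the answer is $\min(d,m-d)$, the largest value possible. This holds however the subspace is chosen from the factor, and any fixed number of extra memory bits leaves it unchanged. A scheme that remembers its previous subspace needs only one new vector. The hard data have singular values very close to the tolerance, and for randomized schemes this is necessary. If the relative gap is at least a small number $\gamma$, the optimal expected cost is $\Omega(\min\{d,\,m-d,\,\log(1/\gamma)/\log\log(1/\gamma)\})$ and $O(\log(1/\gamma)\log m)$.

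Keywords: matrix approximation, updating and downdating, hyperbolic rotations, history independence.

## 1. INTRODUCTION AND MOTIVATION

Let $H$ be a complex $m\times n$ matrix with $d$ singular values above a tolerance $\varepsilon>0$ and none equal to it. By an *approximant* of $H$ we mean a matrix $\hat H$ for which

$$(a)\quad \|H-\hat H\|\le\varepsilon,\qquad\qquad (b)\quad \operatorname{rank}(\hat H)=d, \tag{1}$$

with $\|\cdot\|$ the 2-norm. Our question is how much of $\hat H$ has to be discarded when a column is added to $H$ or removed from it.

The Schur method of van der Veen [1, 2] finds approximants from a factorization

$$M:=\varepsilon^2I-HH^H=XJX^H, \tag{2}$$

where $X$ is upper triangular and $J$ is an unsorted signature matrix. One sweep of rotations through $X$ adds or removes a column. Downdating works because $X$, normalized to have a positive diagonal, is determined by $M$ [1, Lemma 4]. A column that has come and gone leaves no trace.

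The column spaces of the approximants form a whole matrix ball [1, Theorem 2]. It is natural to spend this freedom on stability, so that most of the basis survives each update. We measure the step from a subspace $V$ to a subspace $V'$ by

$$\rho(V,V')=\dim(V+V')-\dim V, \tag{3}$$

the number of new basis vectors. If both subspaces have dimension $d$, then $\rho$ is symmetric and at most $\min(d,m-d)$. Our results are as follows.

1. For every way of choosing the column space as a function of $M$, some update has $\rho=\min(d,m-d)$. Thus, if $d\le m/2$, the old and new subspaces have no nonzero vector in common. This remains true with finitely many extra memory bits, and with probability arbitrarily near one for randomized choices (theorem 5).
2. The same value is forced when the choice may depend on all of $H$. For $n\ge m$ a rank-one modification does this. For very large $n$, rescaling one column is enough (theorem 7).
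3. Relaxing (1b) gives little relief. If $d$ divides $m$ and rank $r<m$ is allowed, every deterministic choice based on $M$ has an update with $\rho\ge d(m-r)/(m-d)$ (theorem 8).
4. If the previous subspace is remembered, $\rho\le1$ is always possible. If the previous approximant is remembered and $d$ does not change, its retained columns need a correction of rank at most one (theorem 10).
5. For data with relative gap at least $\gamma$ around $\varepsilon$, the best randomized choice based on $M$ has expected cost $\min\{d,m-d,\log(1/\gamma)\}$, up to factors $\log\log(1/\gamma)$ and $\log m$ (corollary 6 and theorem 11).

All statements concern exact arithmetic. The quantity $\rho$ counts dimensions and says nothing about the size of principal angles.

Work on subspace tracking, such as URV updating [3] and the later Schur-type trackers [4, 5], is mainly concerned with operation counts and numerical stability. The closest study of how much the output must change is by Woodruff and Zhou [6]. They consider Frobenius-norm approximation, measure change by the distance between projectors, and bound its total over a stream. Their algorithms may depend on the past, so their bounds do not address the cost of forgetting it.

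That cost has been studied for data structures under the name history independence [7]. The closest analogue of our problem is memoryless assignment of workers to tasks [8, 9], where one counts the workers who switch when a task changes. For problem (1), we know of no earlier lower bound on $\rho$ larger than one that applies to all choices of approximant.

Our construction uses sweeps whose hyperbolic rotations share a phase $\omega$. A subspace can be prepared for only a few phases. On the other hand, triangular matrices admit almost invariant finite sets in the sense of Følner [10], so one matrix $M$ can be made to take part in sweeps with many different phases.

## 2. STATES AND RULES

Fix $m$ and $1\le d<m$. A *state* is a nonsingular Hermitian $m\times m$ matrix $M\le\varepsilon^2I$ with $d$ negative eigenvalues. For any $n\ge m$, the states are exactly the matrices $\varepsilon^2I-HH^H$ with $H$ as in section 1. The *gap* of $M$ is the smallest modulus of an eigenvalue of $M/\varepsilon^2$.

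An *update* is a pair of states $M$ and $M'=M-hh^H$. Read backwards, it is a downdate. If $H$ has state $M$, the update is also the sliding-window step from $[0\;\;H]$ to $[H\;\;h]$.

A subspace $V\subset\mathbb C^m$ *covers* $M$ if $w^HMw\ge0$ for all $w\in V^\perp$. With $P_V$ the orthogonal projector onto $V$, this says that $\|H-P_VH\|\le\varepsilon$. A covering subspace of dimension $d$ is *admissible*. Both notions are unchanged when $M$ is multiplied by a positive number.

No matrix of rank less than $d$ is within $\varepsilon$ of $H$. Hence the admissible subspaces are exactly the column spaces $\mathcal R(\hat H)$ of approximants. For the same reason, if $[H\;\;h]$ also has $d$ singular values above $\varepsilon$ and has the approximant $[\hat H_1\;\;\hat h]$, then $\hat H_1$ alone spans the new column space $V'$. It follows that

$$\operatorname{rank}(\hat H_1-\hat H)\ge\rho(\mathcal R(\hat H),V').$$

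A lower bound on $\rho$ therefore also bounds the correction of the old columns.

A *rule of size* $Q$ assigns to every state a nonempty list of at most $Q$ admissible subspaces. No continuity or computability is assumed. The truncated SVD gives a rule of size 1, as does the Schur estimate $\mathcal R(B)$ of [1] on the states that have a factorization (2). A tracker whose output is determined by the normalized $X$, by $J$, and by $b$ further bits gives a rule of size $2^b$, however these bits are maintained. A *randomized rule* is a rule drawn at random once, independently of the data, whose list at each fixed state is a random variable.

Let $J$ be a signature matrix with $d$ negative entries. Write $x_+$ and $x_-$ for the parts of a vector $x$ with positive and negative signature. A subspace $U$ is *$J$-nonnegative* if $\|x_-\|\le\|x_+\|$ for all $x\in U$. The map $x\mapsto x_+$ is then injective on $U$, and there is a $d\times(m-d)$ matrix $S$ with

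$$x_-=Sx_+\quad(x\in U),\qquad \|S\|\le1. \tag{4}$$

If $\dim U=m-d$, then $x_+$ takes every value. When $M$ is a positive multiple of $Y^HJY$, a subspace $V$ covers $M$ exactly if $YV^\perp$ is $J$-nonnegative. For admissible $V$ and $Y=X^H$, the matrix $S^H$ is the parameter $(S_L)_{11}$ of [1].

## 3. A FAMILY OF SCHUR UPDATES

### The sweeps

A *channel* of length $k$ is a sequence of indices $i_1<j_1<i_2<\dots<i_k<j_k$ such that $J$ is $+1$ at each $i_l$ and $-1$ at each $j_l$. For $x\in\mathbb C^m$, put $p=(x_{i_l})_{l\le k}$ and $q=(x_{j_l})_{l\le k}$. Let $u$ collect the entries of $x_+$ outside the channel.

Take $0<c\le\frac12$, $s=(1-c^2)^{1/2}$ and $|\omega|=1$. Let $Z$ be the $k\times k$ shift, $Z(\xi_1,\dots,\xi_k)^T=(0,\xi_1,\dots,\xi_{k-1})^T$. Define $T_\omega x$ by leaving the entries outside the channel alone and replacing $p,q$ by

$$p'=cp+sZ\xi,\qquad q'=cq+s\bar\omega\,\xi,\qquad\text{where}\quad \xi=\frac sc\,(I+Z)^{-1}(p+\omega q). \tag{5}$$

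This is a sweep of alternating circular and hyperbolic rotations, with $\xi$ the signal passed along it.

The matrix $T_\omega$ is lower triangular, with entries of modulus at most $1/c$. They are Gaussian rationals if $c$ and $\omega$ are. Its diagonal part $\Delta$ has entries $c$ at the $i_l$, $1/c$ at the $j_l$, and 1 elsewhere. In particular, $\Delta$ does not depend on $\omega$.

By (5), $sp-cZ\xi=c\xi-s\omega q$. Call this vector $y$. Its two expressions give

$$\|p'\|^2+\|y\|^2=\|p\|^2+\|Z\xi\|^2,\qquad \|q'\|^2+\|y\|^2=\|q\|^2+\|\xi\|^2 .$$

Subtracting, and defining $g$ by $g^Hx=\xi_k$, we obtain

$$T_\omega^HJT_\omega=J-gg^H. \tag{6}$$

Hence passing from $Y^HJY$ to $(T_\omega Y)^HJ(T_\omega Y)$ amounts to adding the column $Y^Hg$.

### Exceptional phases

For a positive integer $\nu$, we use the $\nu$ phases

$$\Phi=\Big\{\frac{\nu+\mathrm ij}{\nu-\mathrm ij}:\ j=1,\dots,\nu\Big\}.$$

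The distance between the $j$-th and the $l$-th is $2\nu|j-l|/(|\nu-\mathrm ij|\,|\nu-\mathrm il|)$, which is at least $1/\nu$ for $j\ne l$.

**Lemma 1.** *If $S$ is $k\times k$ and $\|S\|\le1$, then $\sigma_{\min}(I+\omega S)\ge1/(8\nu^2)$ for all but at most $2k$ phases $\omega\in\Phi$.*

PROOF The matrix $S$ is the leading block of a unitary matrix $\tilde S$ of order $2k$ [11]. Suppose that $\|(I+\omega S)v\|<1/(8\nu^2)$ for a unit vector $v$, and extend $v$ by zeros to $\tilde v$. Then

$$\|(I+\omega\tilde S)\tilde v\|^2=2\operatorname{Re}\,v^H(I+\omega S)v<\frac1{4\nu^2}.$$

Since $\tilde S$ is normal, $-\bar\omega$ lies at distance less than $1/(2\nu)$ from one of its eigenvalues. Each eigenvalue accounts for at most one phase. ∎

**Lemma 2.** *Let $U'$ be $J$-nonnegative, of any dimension. For all but at most $2k$ phases $\omega\in\Phi$, every $x$ with $\|x_-\|\le\|x_+\|$ and $T_\omega x\in U'$ satisfies*

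$$\|p+\omega q\|\le48\nu^2c\,\|x_+\|. \tag{7}$$

PROOF By (4), there are contractions $S_1,S_2$, depending only on $U'$ and the channel, such that $T_\omega x\in U'$ implies $q'=S_1p'+S_2u$. Substitution of (5) gives

$$s\bar\omega\,(I-\omega S_1Z)\,\xi=cS_1p-cq+S_2u .$$

The right-hand side has norm at most $(2c+1)\|x_+\|\le2\|x_+\|$. Apply lemma 1 to $-S_1Z$. Except for at most $2k$ phases, we find $\|\xi\|\le16\nu^2\|x_+\|/s$. Finally, $\|p+\omega q\|\le2(c/s)\|\xi\|$ by (5), and $s^2\ge3/4$. ∎

We will use the lemma in the following way. Let $V$ and $V'$ cover positive multiples of $Y^HJY$ and $(T_\omega Y)^HJ(T_\omega Y)$. Put $U=YV^\perp$ and $U'=T_\omega YV'^\perp$. Suppose that $\omega$ is not exceptional for $U'$, and that (7) fails for every nonzero vector of some subspace $U_0\subset U$. Then $U_0$ meets $U\cap T_\omega^{-1}U'=Y(V+V')^\perp$ only in zero, so that

$$\rho(V,V')=\dim U-\dim(U\cap T_\omega^{-1}U')\ge\dim U_0 . \tag{8}$$

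### Closing up the family

We need a finite set of triangular factors that the sweeps mostly preserve. The next lemma is the standard construction of Følner sets in a nilpotent group, with explicit bounds.

**Lemma 3.** *Let $\Gamma$ and $L$ be positive integers. Let $\mathcal G$ be a finite set of unit lower triangular $\ell\times\ell$ matrices whose entries are Gaussian rationals of modulus at most $\Gamma$. There is a finite nonempty set $\mathcal N$ of unit lower triangular matrices such that*

*(a) for each $G\in\mathcal G$, we have $GN\in\mathcal N$ for all but at most a fraction $1/L$ of the $N\in\mathcal N$;*

*(b) $\|N\|$ and $\|N^{-1}\|$ are at most $(6\ell^3\Gamma L)^\ell$ for all $N\in\mathcal N$.*

PROOF Let the positive integer $\beta$ be a common denominator of all entries in $\mathcal G$, and put $R=2\ell^3\Gamma L$. Let $\mathcal N$ consist of the unit lower triangular $N$ such that, for $i>j$, the real and imaginary parts of $N_{ij}$ belong to

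$$\beta^{-(i-j)}\mathbb Z\cap[-R^{i-j},R^{i-j}].$$

We have $(GN)_{ij}=N_{ij}+\sum_{l=j}^{i-1}G_{il}N_{lj}$. The sum lies in $\beta^{-(i-j)}\mathbb Z[\mathrm i]$, and its modulus is at most the integer $\tau=2\ell\Gamma R^{i-j-1}$. A real or imaginary part can therefore leave its range only if its modulus exceeds $R^{i-j}-\tau$. This holds for at most a fraction $\tau/R^{i-j}=1/(\ell^2L)$ of its values. There are fewer than $\ell^2$ such parts, which proves (a).

From $|N_{ij}|\le2R^{i-j}$, forward substitution gives $|(N^{-1})_{ij}|\le(3R)^{i-j}$. Summing over the diagonals bounds both norms by $(3R)^\ell$. ∎

**Proposition 4.** *Let $1\le k\le\min(d,m-d)$ and $\nu\ge8k$. There is a finite nonempty graph with vertex set $\mathcal Y$, edge set $\mathcal E$, and a state $M_Y$ at each vertex $Y$, with the following properties.*

*(a) $|\mathcal E|\ge\nu|\mathcal Y|/4$, and the states at the ends of each edge form an update.*

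*(b) Every $M_Y$ has a factorization (2), norm at most $\varepsilon^2$, and gap at least $\nu^{-164k}$.*

*(c) To each vertex $Y$ and each $V$ admissible for $M_Y$ one can assign at most $2k$ edges at $Y$, said to be* protected *by $(Y,V)$, such that the following holds. If an edge from $Y$ to $Y'$ is protected by neither $(Y,V)$ nor $(Y',V')$, then $\rho(V,V')\ge k$.*

PROOF Choose $J$ with $d$ negative entries, whose first $2k$ entries are $+1,-1,\dots,+1,-1$. Use these indices as the channel, and take $c=1/(400\nu^4)$. Apply lemma 3 to the leading $2k\times2k$ blocks of the matrices $\Delta^{-1}T_\omega$, $\omega\in\Phi$, with $\Gamma=c^{-2}$ and $L=2$. Extend the members of $\mathcal N$ to order $m$ by an identity block.

Let $\mathcal Y$ be the disjoint union of $\mathcal N$ and $\Delta\mathcal N$. Join $N\in\mathcal N$ to $T_\omega N$ whenever the latter belongs to $\Delta\mathcal N$. Each phase contributes at least $|\mathcal N|/2=|\mathcal Y|/4$ edges. An edge is determined by its phase and either one of its ends.

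All $Y\in\mathcal Y$ satisfy $\|Y^{\pm1}\|\le\Lambda:=c^{-1}(96k^3c^{-2})^{2k}$. Since $c^{-1}\le\nu^7$ and $96k^3\le\nu^3$, we have $\Lambda\le\nu^{41k}$. Put

$$M_Y=\varepsilon^2\Lambda^{-2}\,Y^HJY .$$

Its eigenvalues have moduli between $\varepsilon^2\Lambda^{-4}$ and $\varepsilon^2$, and (2) holds with $X=\varepsilon\Lambda^{-1}Y^H$. Together with (6), this proves (a) and (b).

At a vertex $Y'\in\Delta\mathcal N$, let $(Y',V')$ protect the edges whose phases are exceptional in lemma 2 for $U'=Y'V'^\perp$.

At a vertex $Y\in\mathcal N$, let $U_0$ consist of the $x\in YV^\perp$ with $u=0$. By (4), $U_0$ has dimension $k$, and its vectors satisfy $\|x_+\|=\|p\|$ and $q=S_0p$ for a fixed contraction $S_0$. Let $(Y,V)$ protect the edges whose phases are exceptional in lemma 1 for $S_0$. For every other phase and every nonzero $x\in U_0$,

$$\|p+\omega q\|\ge\frac{\|x_+\|}{8\nu^2}>48\nu^2c\,\|x_+\| .$$

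Now (c) follows from (8). ∎

## 4. LOWER BOUNDS

### Rules based on the state

For large $\nu$, the graph has many more edges than a rule can protect.

**Theorem 5.** *Let $1\le k\le\min(d,m-d)$, $Q\ge1$ and $\nu\ge16kQ$ be integers. There is a finite nonempty family of updates, between states of gap at least $\nu^{-164k}$, with the following property. For every rule of size $Q$, all but at most a fraction $8kQ/\nu$ of these updates $(M,M')$ satisfy*

$$\rho(V,V')\ge k\quad\text{for every $V$ listed at $M$ and every $V'$ listed at $M'$}. \tag{9}$$

*For every randomized rule of size $Q$, some fixed update in the family satisfies (9) with probability at least $1-8kQ/\nu$.*

PROOF Take the edges of proposition 4. The subspaces listed by a rule together protect at most $2kQ|\mathcal Y|\le(8kQ/\nu)|\mathcal E|$ edges. All other edges satisfy (9). Averaging over the random choice of the rule gives the last statement. ∎

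With $k=\min(d,m-d)$, the bound meets the trivial upper bound. If the column of such an update is alternately added and removed, the maximal cost is paid at every step. By proposition 4(b), the rule need only be defined on states that the triangular Schur array can hold.

Smaller values of $k$ give a bound in terms of the gap.

**Corollary 6.** *There are absolute constants $c_0,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, every randomized rule of size 1 has an update between states of gap at least $\gamma$ on which*

$$\mathbb E\,\rho(V,V')\ge c_0\min\Big\{d,\ m-d,\ \frac{\log(1/\gamma)}{\log\log(1/\gamma)}\Big\}.$$

PROOF Take $\gamma_0=16^{-164}$, and let $k\le\min(d,m-d)$ be the largest integer with $(16k)^{-164k}\ge\gamma$. This $k$ is at least a constant times the stated minimum. Theorem 5 with $\nu=16k$ gives $\mathbb E\,\rho\ge k/2$. ∎

### Choices that depend on the data matrix

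The matrix $H$ carries more information than its state, and some estimates in [1] use more than $X$. The construction extends to choices of this kind.

**Theorem 7.** *Let $k=\min(d,m-d)$. To every $m\times n$ matrix with $d$ singular values above $\varepsilon$ and none equal to it, assign in any manner a nonempty list of at most $Q$ admissible subspaces. In each of the following cases there are two such matrices $H,H'$ with $\rho(V,V')=k$ for all $V,V'$ on their respective lists.*

*(a) If $n\ge m$, there is such a pair with $\operatorname{rank}(H'-H)=1$.*

*(b) If $n\ge n_0(m,d,Q)$, there is such a pair that differs only in the scaling of one column.*

PROOF Use the graph of proposition 4 with $\nu=32kQ$.

(a) For $0<\delta<\varepsilon^{-2}$, put $C_Y=I+\delta M_Y$ and $H_Y=[\varepsilon(2C_Y^{-1}-I)\;\;0]$. Along an edge, $C_Y$ changes by a matrix of rank one, and hence so does $H_Y$. The state of $H_Y$ is $4\varepsilon^2\delta\,C_Y^{-1}M_YC_Y^{-1}$. Thus $V$ is admissible for it exactly if $C_YV$ is admissible for $M_Y$.

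Suppose that (a) fails. Then for every $\delta$, each edge has a listed pair with $\dim(V+V')<d+k$. Write the lists as $Q$-tuples, repeating entries if necessary. By compactness of the Grassmannian, we can let $\delta\to0$ along a sequence on which all lists converge and the positions of these pairs are constant.

Since $C_Y\to I$, the limits are admissible for the $M_Y$. The condition $\dim(V+V')<d+k$ is closed, so no edge satisfies (9) for the limit lists. This contradicts theorem 5.

(b) Pass to a connected component in which $|\mathcal E|\ge8kQ|\mathcal Y|$. Let $h_e$ be the column added along edge $e$, and let $M_0$ be the state at one vertex. By connectedness, there are vectors $t_Y\in\mathbb Z^{\mathcal E}$ such that

$$M_Y=M_0-\sum_e t_Y(e)\,h_eh_e^H .$$

Let $\mathcal C$ be the lattice of all $z\in\mathbb Z^{\mathcal E}$ with $\sum_ez(e)h_eh_e^H=0$. For an edge $e$ from $Y$ to $Y'$, the vector $z_e=t_Y+\mathbf 1_e-t_{Y'}$ lies in $\mathcal C$, where $\mathbf 1_e$ is the unit vector at $e$. Choose a finite box $\mathcal B$, relative to a basis of $\mathcal C$, so large that for each $e$ at least half of the $z\in\mathcal B$ have $z+z_e\in\mathcal B$.

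Take $\mu$ so large that all weights $\mu+t_Y(e)+z(e)$ with $z\in\mathcal B$ are positive. Then take $\delta>0$ so small that there is a square matrix $H_0$ with

$$H_0H_0^H=\varepsilon^2I-\delta M_0-\delta\mu\sum_eh_eh_e^H .$$

Let $H(Y,z)$ consist of $H_0$, the columns $\big(\delta(\mu+t_Y(e)+z(e))\big)^{1/2}h_e$ for $e\in\mathcal E$, and zero columns. This is possible if $n\ge n_0:=m+|\mathcal E|$. The state of $H(Y,z)$ is $\delta M_Y$.

For each edge $e$ from $Y$ to $Y'$, join $(Y,z)$ to $(Y',z+z_e)$ whenever $z$ and $z+z_e$ lie in $\mathcal B$. The two matrices differ only in the scaling of column $e$. This gives at least $|\mathcal E||\mathcal B|/2\ge4kQ|\mathcal Y||\mathcal B|$ lifted edges.

Each $(Y,z)$ meets at most one lift of any given edge, so the list of $H(Y,z)$ protects at most $2kQ$ lifted edges. At most $2kQ|\mathcal Y||\mathcal B|$ are protected in all. Proposition 4(c) applies to any of the others. ∎

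### Subspaces of larger dimension

One might hope that spare dimensions in $V$ could absorb the changes. Using several channels defeats this, unless $V$ is nearly the whole space.

**Theorem 8.** *Let $d$ divide $m$, and let $d\le r<m$. Assign to every state one covering subspace of dimension at most $r$. Then some update has*

$$\rho(V,V')\ge\frac{d\,(m-r)}{m-d}.$$

PROOF Write $m=(a+1)d$ and $\kappa=\lceil(m-r)/a\rceil$. We show that $\rho\ge\kappa$ for some update.

Let $J$ consist of $d$ groups, each with $a$ positive entries followed by one negative entry. For $t=1,\dots,a$, channel $t$ takes the $t$-th positive index and the negative index of every group. It has length $d$. Denote its sweeps by $T_{t,\omega}$ and their diagonal part by $\Delta_t$.

Take $\nu=6m$, and let $c$ be the reciprocal of an integer, with $48\nu^2c<(4m\nu)^{-d}$. Apply lemma 3 to all $\Delta_t^{-1}T_{t,\omega}$, with $L=2a$. To the matrices $Y$ in $\mathcal N$ and in the sets $\Delta_t\mathcal N$, attach the states $\delta Y^HJY$, for one sufficiently small $\delta>0$.

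Fix $N\in\mathcal N$, with assigned subspace $V$, and put $U=NV^\perp$. The space $\{x_+:x\in U\}$ has dimension at least $m-r$, and the channels partition the positive indices. Hence for some channel $t(N)$, the map $x_+\mapsto p$ on this space has squared Frobenius norm at least

$$(m-r)/a\ge\kappa-1+1/a .$$

This map has at most $d$ nonzero singular values, all at most 1. Its $\kappa$-th singular value is therefore at least $(ad)^{-1/2}\ge1/m$. So there is a subspace $U_0\subset U$ of dimension $\kappa$ on which $\|p\|\ge\|x_+\|/m$. On $U_0$ we can write $q=Sp$, with $S$ a $d\times d$ matrix of norm at most $m$.

For all but at most $d$ phases, $-\bar\omega$ has distance at least $1/(2\nu)$ from every eigenvalue of $S$. For these phases, $|\det(I+\omega S)|\ge(2\nu)^{-d}$, while $\|I+\omega S\|\le2m$. Consequently, every nonzero $x\in U_0$ satisfies

$$\|p+\omega q\|\ge(2\nu)^{-d}(2m)^{-(d-1)}\|p\|\ge(4m\nu)^{-d}\|x_+\|>48\nu^2c\,\|x_+\|.$$

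Choose $t$ such that $t(N)=t$ for at least $|\mathcal N|/a$ matrices $N$. For each phase, at least $|\mathcal N|/(2a)$ of them have $T_{t,\omega}N\in\Delta_t\mathcal N$. This gives at least $\nu|\mathcal N|/(2a)>3d|\mathcal N|$ pairs $(N,\omega)$.

At most $d|\mathcal N|$ of these pairs were excluded above. At most $2d|\mathcal N|$ are exceptional in lemma 2 at their end in $\Delta_t\mathcal N$. For a remaining pair, (8) gives $\rho\ge\kappa$. ∎

## 5. UPDATING AND DOWNDATING WITH SMALL CORRECTIONS

### Remembering the previous approximant

We now show that the cost in section 4 is due to forgetting. The tool is Wedderburn's rank-one reduction (see [12]), with vectors chosen to preserve the error bound. Behind the choice is the familiar extension of a semidefinite subspace by a positive vector orthogonal to it in the indefinite metric.

**Lemma 9.** *Let $H$ have $d\ge0$ singular values above $\varepsilon$ and none equal to it. Suppose that $\|H-F\|\le\varepsilon$ and $\operatorname{rank}F>d$. Then there is an $F'$ with $\|H-F'\|\le\varepsilon$ and $\operatorname{rank}(F-F')=1$, such that $\mathcal R(F')$ is a hyperplane in $\mathcal R(F)$.*

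PROOF Put $M=\varepsilon^2I-HH^H$ and $E=H-F$. The space $M^{-1}\mathcal R(F)$ has dimension greater than $d$, so it contains a vector $y$ with $y^HMy>0$. Let

$$z=\varepsilon^2y-EH^Hy=My+FH^Hy\in\mathcal R(F).$$

Since $\|E^Hy\|\le\varepsilon\|y\|$ and $\|H^Hy\|<\varepsilon\|y\|$, we have $y^Hz\ne0$. Define

$$F'=\Big(I-\frac{zy^H}{y^Hz}\Big)F,\qquad E'=H-F'.$$

Then $\mathcal R(F')=\mathcal R(F)\cap y^\perp$, and $F-F'$ has rank one.

Every vector can be written as $x+\lambda y$ with $x\perp z$. We have $E'^Hx=E^Hx$ and $E'^Hy=H^Hy$. Therefore

$$\varepsilon^2\|x+\lambda y\|^2-\|E'^H(x+\lambda y)\|^2=\big(\varepsilon^2\|x\|^2-\|E^Hx\|^2\big)+2\operatorname{Re}(\lambda x^Hz)+|\lambda|^2y^HMy\ge0 .$$

Hence $\|E'\|\le\varepsilon$. ∎

**Theorem 10.** *Let $H$ and $H'=H+hv^H$ have $d$ and $d'$ singular values above $\varepsilon$, and none equal to it. For every approximant $\hat H$ of $H$ there is an approximant $\hat H'$ of $H'$ with*

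$$\mathcal R(\hat H')\subset\mathcal R(\hat H)+\operatorname{span}(h),\qquad \operatorname{rank}(\hat H'-\hat H-hv^H)\le d+1-d'\le2 .$$

*In particular, $\rho(\mathcal R(\hat H),\mathcal R(\hat H'))\le1$.*

PROOF The matrix $F=\hat H+hv^H$ is within $\varepsilon$ of $H'$ and has rank at most $d+1$. Apply lemma 9 to $H'$ until the rank is $d'$. Interlacing gives $d'\ge d-1$. ∎

Updates, downdates and sliding-window steps are all of this form, after padding with a zero column and reordering. In these cases $hv^H$ affects only the column that is exchanged. The new column space is computed from $h$, the new state and the old column space, so a tracker for the subspace need not store $\hat H$.

### Data with a gap

Finally, we show that the logarithm in corollary 6 is close to the truth. We apply a rational filter to a fixed random matrix, as in randomized and rational subspace iteration [13, 14]. The filter is modelled on Newman's approximation of $|x|$ [15]. We also use the fact that a rational function of low degree turns rank-one changes into low-rank changes [16].

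**Theorem 11.** *For $0<\gamma\le\frac12$, there is a randomized rule of size 1 such that every update between states of gap at least $\gamma$ has*

$$\mathbb E\,\rho(V,V')\le2(L+1)(\ell+1)+4,\qquad L=\lceil\log_2(1/\gamma)\rceil,\quad \ell=\lceil\log_2(18m^3)\rceil .$$

PROOF Scale so that $\varepsilon=1$. The eigenvalues of the states concerned lie in $(-\infty,-\gamma]\cup[\gamma,1]$. With $a_j=2^{-j}$, define

$$\varphi(x)=\prod_{j=0}^L\frac{x^2-a_jx+a_j^2}{x^2+a_jx+a_j^2},\qquad \psi(x)=x^2+\sum_{j=0}^L\frac{a_j^{1/2}x^2}{x^2+a_j^2},\qquad f=\varphi^\ell\psi .$$

Every factor of $\varphi$ lies in $(0,1)$ for $x>0$ and exceeds 1 for $x<0$. If $\gamma\le|x|\le1$, some $j$ has $a_j\le|x|\le2a_j$. For $x>0$, the corresponding factor is at most $3/7$. For either sign, the corresponding term of $\psi$ is at least $|x|^{1/2}/3$. For $|x|\ge1$ we have $\psi(x)\ge x^2\ge|x|^{1/2}$.

Splitting the sum at $a_j=x$ gives, for $0<x\le1$,

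$$\psi(x)\le\Big(1+\frac1{1-2^{-1/2}}+\frac1{1-2^{-3/2}}\Big)x^{1/2}<6x^{1/2}.$$

Altogether,

$$0<f(x)\le\frac{x^{1/2}}{3m^3}\quad(\gamma\le x\le1),\qquad f(x)\ge\frac{|x|^{1/2}}3\quad(x\le-\gamma). \tag{10}$$

Draw an $m\times d$ standard complex Gaussian matrix $\Omega$. The rule returns $\mathcal R(f(M)\Omega)$ if this subspace is admissible, and the truncated SVD subspace otherwise.

Fix a state of gap at least $\gamma$. In its eigenbasis, write $M=\operatorname{diag}(M_+,M_-)$ with $M_+>0>M_-$. The corresponding blocks $\Omega_+,\Omega_-$ of $\Omega$ are again Gaussian, and $\Omega_-$ is square.

By Markov's inequality, $\|\Omega_+\|_F^2\le m^3$ except with probability $1/m$. The squared distance of a column of $\Omega_-$ from the span of the others is exponentially distributed with mean 1. Its reciprocal is the squared norm of a row of $\Omega_-^{-1}$. A union bound gives $\|\Omega_-^{-1}\|_F^2\le m^3$ except with probability $1/m$. Thus $\|\Omega_+\Omega_-^{-1}\|\le m^3$ with probability at least $1-2/m$.

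In that event, $f(M)\Omega$ has rank $d$. Every $w=(w_+,w_-)$ orthogonal to its columns satisfies $\|f(M_-)w_-\|\le m^3\|f(M_+)w_+\|$. By (10), $\|(-M_-)^{1/2}w_-\|\le\|M_+^{1/2}w_+\|$, that is, $w^HMw\ge0$. So the subspace is admissible.

Now let $M'=M-hh^H$. For nonreal $\lambda$, the resolvent identity and telescoping show that the columns of $(M-\lambda I)^{-j}-(M'-\lambda I)^{-j}$ lie in the span of $(M-\lambda I)^{-i}h$, $1\le i\le j$. Similarly, those of $M^j-M'^j$ lie in the span of $M^ih$, $0\le i<j$.

By partial fractions, the rank of $f(M)-f(M')$ is at most the number of poles of $f$, counted with multiplicity and including infinity. This number is at most $2(L+1)(\ell+1)+2$. It bounds $\rho$ when the rule uses the filter at both states. The other case has probability at most $4/m$ and $\rho\le m/2$, so it adds at most 2 to the expectation. ∎

Three cases are not settled by these results. The phases in section 3 are complex, so we have not treated rules defined only on real data. Theorem 11 uses randomness, and we do not know the best deterministic bound at a fixed gap. Finally, the column in theorem 7(b) may have any position, so that theorem does not cover a choice that sees the whole ordered window and is tested only on sliding steps.

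## REFERENCES

[1] A.J. van der Veen, "Schur method for low-rank matrix approximation," in *Proc. SPIE*, vol. 2296, 1994.

[2] A.J. van der Veen, "A Schur method for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 17, pp. 139–160, 1996.

[3] G.W. Stewart, "An updating algorithm for subspace tracking," *IEEE Trans. Signal Processing*, vol. 40, pp. 1535–1541, 1992.

[4] J. Götze and A.J. van der Veen, "On-line subspace estimation using a Schur-type method," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[5] M. Zhou and A.J. van der Veen, "Stable subspace tracking algorithm based on a signed URV decomposition," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[6] D.P. Woodruff and S. Zhou, "Consistent low-rank approximation," arXiv:2603.02148, 2026.

[7] M. Naor and V. Teague, "Anti-persistence: History independent data structures," in *Proc. STOC*, 2001.

[8] H.-H. Su and N. Wein, "Lower bounds for dynamic distributed task allocation," in *Proc. ICALP*, 2020.

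[9] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, "Memoryless worker-task assignment with polylogarithmic switching cost," in *Proc. ICALP*, 2022.

[10] E. Følner, "On groups with full Banach mean value," *Math. Scand.*, vol. 3, pp. 243–254, 1955.

[11] P.R. Halmos, "Normal dilations and extensions of operators," *Summa Brasil. Math.*, vol. 2, pp. 125–134, 1950.

[12] M.T. Chu, R.E. Funderlic, and G.H. Golub, "A rank-one reduction formula and its applications to matrix factorizations," *SIAM Review*, vol. 37, pp. 512–530, 1995.

[13] N. Halko, P.G. Martinsson, and J.A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, pp. 217–288, 2011.

[14] S. Güttel, E. Polizzi, P.T.P. Tang, and G. Viaud, "Zolotarev quadrature rules and load balancing for the FEAST eigensolver," *SIAM J. Sci. Comput.*, vol. 37, 2015.

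[15] D.J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[16] D.S. Bernstein and C.F. Van Loan, "Rational matrix functions and rank-1 updates," *SIAM J. Matrix Anal. Appl.*, vol. 22, pp. 145–154, 2000.
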